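# A short proof of universal approximation for Random Projection-based Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Projection-based Operator Networks (RandONets) are branch–trunk networks whose hidden parameters are sampled once and then frozen. Fabiani, Kevrekidis, Siettos and Yannacopoulos derived their universal approximation property from results of Chen and Chen, the density of radial basis functions, and the sampling bounds of Rahimi and Recht. Here we give a one-page proof that uses none of these, and no other approximation theorem for neural networks. It has two main steps: (a) the Stone–Weierstrass theorem replaces the whole operator by one polynomial; and (b) two derivatives of an integrated neuron show that neurons approximate every monomial. The original statement omits a necessary assumption on the activation and the sampling distribution. We prove it for exactly the choices for which it is true. These include every continuous non-polynomial activation with Gaussian weights and biases, and the Fourier and hyperbolic tangent layers used in practice.

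## 1 Introduction

Many problems in scientific machine learning ask for the approximation of a map between function spaces. Chen and Chen (1995) [1] showed that a continuous operator on a compact set of inputs can be approximated by sums of products of two neurons. One neuron reads finitely many values of the input function, and the other reads the output location. DeepONets [2] grew out of this theorem. Fabiani et al. (2024) [3] proposed RandONets, in which both hidden layers are random and only a matrix of output weights is fitted. Their main theoretical result [3, Theorem 3.5] is that these networks remain universal with high probability.

The proof in [3] expands a function in sigmoids, each sigmoid in radial basis functions, and each of these in random features, using the results of Rahimi and Recht [4]. It then follows [1] from functions to functionals, and from functionals to operators.

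A shorter route can be assembled from the literature: build a deterministic network, and wait until the random sample comes close to each of its neurons. This sampling argument is used by Darges (2026) [5] for functions, and by Deng et al. (2026) [6] for a PCA-based operator network. Other universality theorems for random features are given in [7, 8, 9]. Most of the work then lies in the deterministic theorem. Its recent proof by Ismailov (2026) [10] applies Stone–Weierstrass to exponentials of linear functionals, discretizes these functionals by equicontinuity, and separates the variables with a partition of unity. It also assumes one-dimensional density for the activation. That is the theorem of Leshno et al. (1993) [11], whose usual proof [12] treats smooth activations first, then mollifies, and then shows that non-polynomiality is not lost.

Here we work with a single polynomial. Its variables are the sensors and the output coordinates, and its monomials are already products of a branch factor and a trunk factor. Thus no discretization, extension or separation argument is needed. To obtain monomials from neurons we integrate the activation, which treats smooth and non-smooth activations together, in every dimension.

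Several ingredients are borrowed. Annihilating measures were used by Cybenko [13], and differentiation in the weights at zero by Leshno et al. [11] and Mhaskar [14]. Density with small weights, the conclusion of Proposition 1, goes back to Hornik [15]. Proposition 2 is the sampling argument just described. Stone–Weierstrass is applied to networks on infinite-dimensional domains in [10, 16], and the product-space viewpoint appears in [17, 18]. Our contribution is the antiderivative proof of Proposition 1, which we have not seen elsewhere, the direct passage to operators, and the necessity of the hypothesis.

Section 2 sets up the problem. Section 3 recalls two textbook facts, proves the theorem, and shows that its hypothesis cannot be weakened. Section 4 treats concrete layers, and Section 5 concludes.

## 2 Description of the problem

All functions are real-valued, compact sets are nonempty, and $C(K)$ carries the supremum norm. Let $X$ be a Banach space, and let $K_1\subset X$, $K_2\subset\mathbb R^d$ and $U\subset C(K_1)$ be compact. We wish to approximate a continuous, possibly nonlinear, operator
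$$\mathcal F:U\to C(K_2).$$
An input $u$ is observed at distinct points $x_1,\dots,x_m\in K_1$, called *sensors*. We write $\mathbf u=(u(x_1),\dots,u(x_m))$.

A *random layer* on $\mathbb R^n$ is a pair $(\varphi,p)$, where $\varphi:\mathbb R\to\mathbb R$ is continuous and $p$ is a Borel probability measure on $\mathbb R^n\times\mathbb R$. Its neurons are
$$\varphi_\alpha(z)=\varphi(a\cdot z+b),\qquad \alpha=(a,b).$$
This includes the bounded Lipschitz activations of [3]. Layers without biases correspond to measures concentrated on $\{b=0\}$.

Fix a trunk layer $(\varphi^{tr},p^{tr})$ on $\mathbb R^d$. Since the number of sensors depends on the accuracy, fix a branch layer $(\varphi^{br},p^{br}_m)$ on $\mathbb R^m$ for each $m\ge1$. From each layer draw an i.i.d. sequence of parameters. Different layers need not be independent. A RandONet of widths $M,N$ is a function
$$\mathcal R_W(u,y)=\sum_{k=1}^N\sum_{i=1}^M w_{ki}\,\varphi^{br}_{\alpha_i^{br}}(\mathbf u)\,\varphi^{tr}_{\alpha_k^{tr}}(y),\tag{1}$$
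where $W=(w_{ki})$ is chosen after sampling. For given sensors, the best error is
$$E_{M,N}=\inf_W\ \sup_{u\in U,\ y\in K_2}\big|\mathcal F(u)(y)-\mathcal R_W(u,y)\big|.$$
It is nonincreasing in $M$ and $N$. It is also an infimum of continuous functions of the sampled parameters, hence upper semicontinuous in them and measurable.

The theorem of [3] asserts that, for every $\epsilon>0$, suitable sensors and widths give $E_{M,N}<\epsilon$ with high probability. Its statement does not restrict the sampling distribution, but some restriction is unavoidable. If $p^{tr}$ is a point mass, all outputs are multiples of one function of $y$. If the trunk uses $\tanh$ without biases, all outputs vanish at $y=0$. Definition 3.1 below is the exact condition required.

## 3 Methods

### 3.1 Preliminaries on uniform approximation

The proof uses two textbook facts [19].

**Stone–Weierstrass.** If $Q$ is a compact Hausdorff space, every subalgebra of $C(Q)$ that contains the constants and separates points is dense.

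**Duality (Hahn–Banach and Riesz).** Let $K\subset\mathbb R^n$ be compact and let $V\subset C(K)$ be a closed subspace. A function $g\in C(K)$ belongs to $V$ if $\int g\,d\mu=0$ for every finite signed Borel measure $\mu$ on $K$ that annihilates $V$.

### 3.2 Preliminaries on random layers

The support of $p$ is the set of points all of whose neighborhoods have positive measure. It has measure one. For a layer $(\varphi,p)$ and a compact set $K\subset\mathbb R^n$, put
$$V(K)=\overline{\operatorname{span}}\,\{\varphi_\alpha:\alpha\in\operatorname{supp}p\}\subset C(K).$$

**Definition 3.1.** The layer is *nondegenerate* if, for every compact $K$, the space $V(K)$ contains every monomial $z^\gamma=z_1^{\gamma_1}\cdots z_n^{\gamma_n}$, including the constant $1$.

### 3.3 RandONets

#### 3.3.1 RandONets as universal approximators

We first derive nondegeneracy from an explicit condition.

**Proposition 1.** *A random layer $(\varphi,p)$ is nondegenerate if the following holds.*

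**(A)** *There are $r>0$ and a nonempty open interval $I$ such that $\{|a|<r\}\times I\subset\operatorname{supp}p$ and $\varphi$ is not a polynomial on $I$.*

*Proof.* Let $\mu$ annihilate $V(K)$, so that
$$\int_K\varphi(a\cdot z+b)\,d\mu(z)=0\qquad(|a|<r,\ b\in I).\tag{2}$$
Fix a monomial $z^\gamma$ of degree $k$. By duality, it suffices to show that $\int z^\gamma d\mu=0$.

Choose $\Phi\in C^k(\mathbb R)$ with $\Phi^{(k)}=\varphi$, and set
$$H(a,b)=\int_K\Phi(a\cdot z+b)\,d\mu(z).$$
Since $K$ is compact, $H$ is $C^k$ and may be differentiated under the integral. Equation (2) says that $\partial_b^kH=0$. Hence
$$H(a,b)=\sum_{j=0}^{k-1}c_j(a)\,b^j\qquad(|a|<r,\ b\in I),\tag{3}$$
where the sum is empty if $k=0$. By Lagrange interpolation at $k$ points $b_1,\dots,b_k\in I$, each $c_j$ is a linear combination of the functions $H(\cdot,b_l)$, and so is $C^k$. Applying $\partial_a^\gamma$ to (3) at $a=0$ gives
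$$\varphi(b)\int_K z^\gamma\,d\mu(z)=\sum_{j=0}^{k-1}\partial^\gamma c_j(0)\,b^j\qquad(b\in I).$$
The right side is a polynomial on $I$, and $\varphi$ is not. Therefore the integral is zero. ∎

Next, sampling does not reduce the closed span.

**Proposition 2.** *Let $\alpha_1,\alpha_2,\dots$ be i.i.d. with law $p$. With probability one, for every compact $K$, the closed span of $\varphi_{\alpha_1},\varphi_{\alpha_2},\dots$ in $C(K)$ is $V(K)$.*

*Proof.* An open ball that meets $\operatorname{supp}p$ has positive measure, so it almost surely contains some $\alpha_i$. There are countably many balls with rational center and radius. Thus, almost surely, $\{\alpha_i\}$ is a dense subset of $\operatorname{supp}p$. The claim follows because $\alpha\mapsto\varphi_\alpha\in C(K)$ is continuous, $\varphi$ being uniformly continuous on bounded intervals. ∎

We can now prove the main theorem.

**Theorem 3.1 (RandONet universal approximation).** *Suppose that each layer satisfies (A) or, more generally, is nondegenerate. Let $K_1,K_2,U,\mathcal F$ be as in Section 2, and let $\epsilon>0$. Then there are sensors $x_1,\dots,x_m\in K_1$, depending only on $\mathcal F$ and $\epsilon$, such that:*

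*(i) With probability one, $E_{M,N}<\epsilon$ for all sufficiently large $M$ and $N$. The exceptional null set does not depend on $K_1,K_2,U,\mathcal F$ or $\epsilon$.*

*(ii) For every $\delta>0$ there is $N_0$ such that, whenever $M,N\ge N_0$, with probability at least $1-\delta$ some matrix $W$ satisfies*
$$\sup_{u\in U,\ y\in K_2}\left|\mathcal F(u)(y)-\sum_{k=1}^N\sum_{i=1}^M w_{ki}\,\varphi^{br}_{\alpha_i^{br}}(\mathbf u)\,\varphi^{tr}_{\alpha_k^{tr}}(y)\right|<\epsilon.$$

*Proof.* The function $(u,y)\mapsto\mathcal F(u)(y)$ is continuous on the compact space $U\times K_2$, because
$$|\mathcal F(u)(y)-\mathcal F(u_0)(y_0)|\le\|\mathcal F(u)-\mathcal F(u_0)\|+|\mathcal F(u_0)(y)-\mathcal F(u_0)(y_0)|.$$
The evaluations $u(x)$, $x\in K_1$, and the coordinates $y_1,\dots,y_d$ are continuous on this space and separate its points. By Stone–Weierstrass, the polynomials in these functions are dense. A polynomial has finitely many variables, so there are sensors $x_1,\dots,x_m$ and a finite sum
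$$P(u,y)=\sum_{\gamma,\eta}c_{\gamma\eta}\,\mathbf u^\gamma y^\eta\qquad\text{with}\qquad\sup_{U\times K_2}|\mathcal F(u)(y)-P(u,y)|<\epsilon.\tag{4}$$

Work on the event of probability one on which Proposition 2 holds for all of the countably many layers. Every layer is nondegenerate, by Proposition 1 or by assumption. Hence, on the compact set $\{\mathbf u:u\in U\}\subset\mathbb R^m$, each $\mathbf u^\gamma$ is a uniform limit of linear combinations of sampled branch neurons. Likewise, on $K_2$, each $y^\eta$ is a uniform limit of linear combinations of sampled trunk neurons. Multiplying and summing, $P$ is a uniform limit of functions of the form (1). Since (4) is strict, $E_{n,n}<\epsilon$ for some $n$, and monotonicity gives (i).

The events $\{E_{n,n}<\epsilon\}$ increase with $n$, and their union has probability one. One of them therefore has probability at least $1-\delta$, which gives (ii). ∎

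This completes the proof. The rest of the paper concerns its scope.

*Remark.* Duality is only a convenience in Proposition 1. Constants come from neurons with $a=0$. For $k\ge1$, interpolate $\varphi$ at $b_1,\dots,b_k\in I$, and choose $b_0\in I$ where the interpolant differs from $\varphi$. Normalizing the interpolation error at $b_0$ gives numbers $\lambda_0,\dots,\lambda_k$ such that $\sum_j\lambda_j\varphi(b_j)=1$, while $\sum_j\lambda_jq(b_j)=0$ for every polynomial $q$ of degree less than $k$. By Taylor's formula,
$$G_a(z):=\sum_j\lambda_j\Phi(a\cdot z+b_j)=\sum_j\lambda_j\int_{b_0}^{b_j}\frac{(b_j-s)^{k-1}}{(k-1)!}\,\varphi(a\cdot z+s)\,ds.$$
Riemann sums show that $G_a\in V(K)$ for $|a|<r$. The map $a\mapsto G_a\in C(K)$ is $C^k$ and $V(K)$ is closed, so $z^\gamma=\partial_a^\gamma G_a|_{a=0}\in V(K)$.

#### 3.3.2 Necessity of the hypothesis

Even a positive probability of success forces nondegeneracy. Consequently, Theorem 3.1 covers every choice of layers for which the assertion of [3] holds.

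**Proposition 3.** *Suppose that for all $X,K_1,K_2,U,\mathcal F$ and $\epsilon>0$ there are sensors and widths with $\mathbb P(E_{M,N}<\epsilon)>0$. Then every layer is nondegenerate.*

*Proof.* Sampled parameters lie in the supports almost surely. Thus every $\mathcal F$ can be approximated by networks (1) whose parameters lie in the supports.

For the trunk, take $U$ to be a single function and its image to be a monomial on $K_2$. This monomial then belongs to the trunk space $V(K_2)$.

For the branch layer on $\mathbb R^n$, let $K_1$ have $n$ points, so that $C(K_1)=\mathbb R^n$. Take $U=[-R,R]^n$ with $R>0$, and let $K_2$ be a point. The operators are now just the elements of $C(U)$. For each ordered list $\sigma$ of distinct sensors, let $V_\sigma\subset C(U)$ be the closed span of the branch neurons that read $\sigma$ and have parameters in the support.

There are finitely many lists, so $\bigcup_\sigma V_\sigma$ is closed. It is dense by assumption, and hence equals $C(U)$. A real vector space is not a finite union of proper subspaces, so $V_\sigma=C(U)$ for some $\sigma$. This list contains all $n$ points, since otherwise every function in $V_\sigma$ would ignore one coordinate. The cube is invariant under permutations of coordinates, so $V([-R,R]^n)=C([-R,R]^n)$. Every compact set lies in such a cube, and the result follows by restriction. ∎

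The proof in [3] also relies on this condition. Step (b2) of its Proposition 1 assumes that radial basis functions from a family with dense span have the form $\int w(\alpha)\varphi_\alpha\,dp(\alpha)$ with $w$ bounded. By Fubini's theorem and duality, such functions lie in $V(K)$. That assumption therefore implies $V(K)=C(K)$.

## 4 Case studies

### 4.1 Case study 1: Distributions of full support

If $p$ has full support, as a standard Gaussian does, then (A) holds with $I=\mathbb R$ for every continuous non-polynomial activation. This includes ReLU and every nonconstant bounded Lipschitz function. In particular, Theorem 3.1 contains the Chen–Chen theorem for continuous activations.

### 4.2 Case study 2: Fourier branch and hyperbolic tangent trunk

The nonlinear branch implemented in [3] has $\varphi=\cos$, Gaussian weights, and independent biases uniform on $[0,2\pi]$. It satisfies (A) with $I=(0,2\pi)$, and its normalizing factor is absorbed into $W$. A $\tanh$ trunk satisfies (A) when its weights are uniform on $[-a_U,a_U]^d$ and its biases are independent and uniform on an interval.

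For these activations, any joint density of $(a,b)$ suffices. This follows from an analyticity argument in the spirit of Stinchcombe and White [20]. Let $\varphi$ be real analytic on $\mathbb R$ and not a polynomial, and let $p$ have a density. Since $\varphi$ extends holomorphically near $\mathbb R$ and $K$ is compact, the integral in (2) is real analytic in $(a,b)$. It vanishes on $\operatorname{supp}p$, which has positive Lebesgue measure. A real analytic function on $\mathbb R^{n+1}$ with such a zero set vanishes identically. So (2) holds for all $(a,b)$, and the proof of Proposition 1 applies unchanged.

### 4.3 Case study 3: Layers without biases

The formula displayed in [3, Theorem 3.5] has no explicit biases. Suppose that $\operatorname{supp}p$ contains $\{|a|<r\}\times\{0\}$, and that $\varphi$ is smooth with $\varphi^{(k)}(0)\ne0$ for all $k\ge0$. An example is $\varphi=\cos+\sin$. If $\mu$ annihilates $V(K)$, differentiating $\int\varphi(a\cdot z)\,d\mu=0$ at $a=0$ gives
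$$\varphi^{(|\gamma|)}(0)\int z^\gamma d\mu=0.$$
The layer is therefore nondegenerate, and Theorem 3.1 holds without biases.

In contrast, the Johnson–Lindenstrauss branch of [3] produces only networks that are linear in $u$. It is degenerate, and it is not universal for nonlinear operators.

### 4.4 Case study 4: Functions and functionals

The two intermediate results of [3], in their uniform versions for nondegenerate layers, are now consequences of the main theorem. Taking $K_2$ to be a point gives the approximation of continuous functionals. Taking $K_1=K_2$ and $\mathcal F(u)=u$ gives one random basis for the whole compact family $U$. Its coefficients $u\mapsto\sum_iw_{ki}\varphi^{br}_{\alpha^{br}_i}(\mathbf u)$ are continuous.

## 5 Conclusions

RandONets are universal exactly when their layers are nondegenerate. The proof of sufficiency needs one polynomial approximation and the density of an i.i.d. sample in its support. Nondegeneracy itself follows, under condition (A), by differentiating one integral first in the bias and then in the weights.

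Like the theorem of [3], the result is qualitative. It gives no explicit bound on the number of sensors, the widths, or the size of the output weights.
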